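\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,algorithm,algorithmic,hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{assumption}{Assumption}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\newcommand{\F}{\mathbb{F}}
\newcommand{\E}{\mathbb{E}}
\DeclareMathOperator{\val}{val}
\DeclareMathOperator{\poly}{poly}

\title{Approximate Separation for Tensor Completion\\ in Deterministic Subexponential Time}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Tensor completion with the gauge norm needs few samples, but its separation oracle is an integer program with exponentially many solutions in the sum $\rho$ of the tensor dimensions. This paper gives an approximate oracle that avoids this search at every tensor order. For each $\delta>0$ there is an exponent $B$ with the following property. Given a linear objective with $m$ nonzero entries and $\ell_1$-norm at most one, and $0<\epsilon\le 1/2$, a deterministic algorithm running in time $2^{\delta\rho}\poly(m,\rho)$ either finds a rank-1 sign tensor of value at least $\epsilon^B$ or certifies that none has value $\epsilon$ or more. This is a derandomized, worst-case form of the Blum--Kalai--Wasserman algorithm, and it applies to every system of linear equations modulo two. We use it to complete sums of a fixed number $k$ of rank-1 sign tensors with separated weights. Under bounded unbiased noise and any sampling distribution, $n\le 2^\rho$ samples give the information-theoretic mean squared error $O(\rho/n)$ in time $2^{\delta\rho}n^{O(k)}$. We also show that $B$ must grow as $\delta\to0$, unless every binary linear code can be decoded exactly in time subexponential in its length.
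\end{abstract}

\section{Introduction}

Let $\psi\in\mathbb{R}^{r_1\times\cdots\times r_p}$ be a tensor of order $p$, with all $r_i\ge2$. Its entries $\psi_x$ are indexed by $x\in\mathcal{R}=[r_1]\times\cdots\times[r_p]$, and we put $\rho=\sum_i r_i$ and $\pi=\prod_i r_i$. Write $\mathcal{S}_1$ for the set of rank-1 tensors with entries $\pm1$, and $\mathcal{C}_\lambda=\lambda\operatorname{conv}(\mathcal{S}_1)$. The polytope $\mathcal{C}_1$ is the unit ball of the \emph{gauge norm}, whose dual norm is
\begin{equation}\label{eq:dual}
\|c\|_\circ=\max\{\langle c,\varphi\rangle:\varphi\in\mathcal{S}_1\}.
\end{equation}

In tensor completion, $\psi$ is to be estimated from noisy observations of a few entries. Chen, Kudva, Dai, Aswani and Chen \cite{chen} do this by least squares over $\mathcal{C}_\lambda$. For fixed $\lambda$ and fixed accuracy, $O(\rho)$ observations suffice, whatever the order and the sampling distribution. Their algorithm relies on a weak separation oracle, which must either find a vertex with a large value in (\ref{eq:dual}) or certify that there is none. They implement the oracle by integer optimization and bound the number of calls to it. The cost of one call, which ranges over $2^{\rho-p+1}$ vertices, is left open. This paper asks how much of that search is needed.

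\subsection{Related Work}

The gauge norm was also studied, as the atomic M-norm, by Ghadermarzy et al.\ \cite{gpy}. The integer optimization approach began with nonnegative tensors \cite{bugg}. At fixed order, semidefinite and spectral methods trade samples for time \cite{barak,gkm}. Polynomial-time approximations of (\ref{eq:dual}) lose a power of the dimension or of the number of nonzero entries \cite{hv,kn}. The tradeoff between time and approximation for polynomials on the sphere \cite{bgglt} degrades exponentially with the order.

At large order, (\ref{eq:dual}) is the general problem of satisfying many linear equations modulo two, and completion contains learning parity with noise; see \cite{bbtv} for related reductions. For random equations in $N$ unknowns, Blum, Kalai and Wasserman (BKW) \cite{bkw} eliminate blocks of variables by adding equations in pairs, using $2^{O(N/\log N)}$ time and samples. Lyubashevsky \cite{lyu} first adds many equations together, which reduces the samples to $N^{1+\kappa}$ for any $\kappa>0$, in time $2^{O(N/\log\log N)}$.

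Several extensions weaken the randomness assumed of the input. Feldman et al.\ \cite{fgkp} allow arbitrary right-hand sides. Kalai et al.\ \cite{kmv} allow any distribution of equations, with $2^{O(N/\log N)}$ samples, and return a predictor rather than an assignment. Kopparty and Saraf \cite{ks} handle worst-case errors for codes whose nonzero words are all nearly balanced. Most recently, Kothari, Lin and Manohar \cite{klm} refute systems with arbitrary left-hand sides and random right-hand sides in time $2^{O(N/\log\log N)}$. All of these algorithms are randomized, and none of these guarantees approximates the optimum of every system.

Among deterministic algorithms, Alon et al.\ \cite{apy} find in polynomial time a word at distance $\Omega(M\log N/N)$ from a given code of length $M$ and dimension $N\le M/2$. On the hardness side, Bitansky et al.\ \cite{bhirw} give a linear-size reduction from satisfiability to linear equations with a small constant gap.

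\subsection{Contribution}

Our main result (Theorem \ref{thm:main}) is a deterministic approximate separation oracle for every order. Let $c$ have $m$ nonzero entries with $\|c\|_1\le1$, and let $0<\epsilon\le1/2$. In time $2^{\delta\rho}\poly(m,\rho)$, the oracle finds a vertex of value at least $\epsilon^B$ or certifies that $\|c\|_\circ<\epsilon$. The exponent $B=(1/\delta)^{O(1/\delta)}$ depends only on $\delta$. Nothing is assumed about the positions or signs of the entries of $c$. As a by-product, we deterministically find a word at nearly the largest possible distance from any linear code of sufficiently small rate, in time subexponential in its dimension (Corollary \ref{cor:remote}).

Theorem \ref{thm:converse} shows why $B$ depends on $\delta$. For every fixed $B$, exact decoding of binary linear codes reduces to this separation problem with only a linear increase in size.

Finally, the loss from $\epsilon$ to $\epsilon^B$ need not affect the statistical rate. Theorem \ref{thm:rate} concerns sums of a fixed number $k$ of rank-1 sign tensors with separated weights, the kind of tensor used in the experiments of \cite{chen}. Under bounded unbiased noise and any sampling distribution, it gives mean squared error $O(\rho/n)$ for $n\le2^\rho$ in time $2^{\delta\rho}n^{O(k)}$. This rate is optimal. The bound in \cite{chen} is of order $\sqrt{\rho/n}$, but covers a larger class of tensors.

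Section \ref{sec:prelim} fixes notation, and Section \ref{sec:elim} shows how to eliminate one block of variables. Section \ref{sec:sep} builds the oracle and proves the converse. Section \ref{sec:tc} treats completion, and Section \ref{sec:conc} concludes.

\subsection{Going from Random to Deterministic Elimination}

One round of BKW removes $b$ variables by adding pairs of equations that agree on them. Keeping all such pairs nearly squares the length of the system, so the pairs must be thinned. Random thinning would do, at the risk of a wrong answer. The usual deterministic substitute keeps the edges of an expander \cite{rv}, and multiplies the length by $\poly(1/\eta)$ to achieve error $\eta$. But recovering the eliminated variables then requires $\eta=2^{-\Omega(b)}$. Over $N/b$ rounds, the length grows by $2^{\Omega(N)}$, and nothing is gained.

We overcome this in two steps. First, before eliminating a block we raise the objective to a power $q$. Recovery then loses only a factor $2^{-O(b/q)}$, so a much larger error can be tolerated. The difficulty is that this error must be small after summing over all $2^b$ patterns of the block. Second, we show how to square a system with such a summed error $\eta$ while multiplying its length by $\poly(1/\eta)$, independently of $b$, once the length exceeds $4^b$. We arrange the equations in a square whose rows have constant pattern. To add two rows, we use the index of each row as the seed for sampling from the other. This reuse of randomness is in the spirit of Raz and Reingold \cite{rr}.

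\section{Preliminaries}\label{sec:prelim}

Running times count arithmetic operations and comparisons. Sparse tensors are given by their nonzero entries, and sums of rank-1 tensors by their factors.

For $x\in\mathcal{R}$, let $e(x)\in\F_2^\rho$ be the concatenation of the indicator vectors of $x_1,\ldots,x_p$. The members of $\mathcal{S}_1$ are exactly the tensors
\[
\varphi^s_x=(-1)^{e(x)\cdot s},\qquad s\in\F_2^\rho .
\]
When all $r_i=2$, we may identify $\mathcal{R}$ with $\F_2^p$, and $\mathcal{S}_1$ consists of the characters of $\F_2^p$ and their negatives.

An \emph{equation} is a pair $(\ell,y)\in\F_2^N\times\{\pm1\}$, with left side $\ell$ and sign $y$. The sum of $(\ell,y)$ and $(\ell',y')$ is $(\ell+\ell',yy')$. A \emph{system} $L$ is a nonempty list of equations, with repetitions allowed. Its length is $|L|$, and we define
\[
g_L(s)=\frac1{|L|}\sum_{(\ell,y)\in L}y(-1)^{\ell\cdot s},\qquad \val(L)=\max_s|g_L(s)|.
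\]

To eliminate the first $b$ variables, write a left side as $(v,w)$ and an assignment as $(u,s)$, with $u,v\in\F_2^b$. We call $v$ the \emph{label} of the equation. The \emph{profile} of $L$ at $s$ is the function on labels
\[
F_{L,s}(v)=\frac1{|L|}\sum_{((v,w),y)\in L}y(-1)^{w\cdot s},
\]
where the sum is over the equations with label $v$. Let $\|F\|_1=\sum_v|F(v)|$, $(F*G)(v)=\sum_{v'}F(v')G(v+v')$, and $\widehat F(u)=\sum_vF(v)(-1)^{u\cdot v}$. Then
\begin{equation}\label{eq:profile}
\|F_{L,s}\|_1\le1,\qquad \widehat{F_{L,s}}(u)=g_L(u,s).
\end{equation}
If $\|F\|_1,\|G\|_1\le1$, then
\begin{equation}\label{eq:lip}
\|F*F-G*G\|_1=\|(F-G)*(F+G)\|_1\le2\|F-G\|_1 .
\end{equation}

There are explicit constant-degree expanders on every number of vertices, with nontrivial normalized eigenvalues bounded away from $\pm1$ \cite{alon}. For the finitely many small sizes, any connected regular multigraph with loops will serve. Taking powers gives the following fact. For $0<\eta\le1/2$ there is $D=D(\eta)\le\eta^{-O(1)}$ such that, for every $R\ge1$, one can construct in time $\poly(R,D)$ maps $\Gamma_1,\ldots,\Gamma_D:[R]\to[R]$ with
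\begin{equation}\label{eq:exp}
\E_j\big|\E_d f(\Gamma_d(j))-\E f\big|\le\eta\qquad\text{for all } f:[R]\to[-1,1].
\end{equation}
Here $j\in[R]$ and $d\in[D]$ are uniform, and $\E f$ is the average of $f$.

\section{Eliminating a Block of Variables}\label{sec:elim}

Throughout this section, $0<\eta\le1/2$ and $D=D(\eta)$. Each construction is deterministic and takes time polynomial in $N$ and the length of its output. Each is also \emph{oblivious}: every output equation is a sum of input equations (possibly the empty sum), chosen by looking only at left sides.

\subsection{Pairing Equal Labels}

We start with the BKW step, thinned by an expander.

\begin{proposition}\label{prop:pair}
Given $L$ and $b\ge0$, one can construct a system $L'$ in the last $N-b$ variables, of length $D|L|$, such that for every $s$,
\[
\|F_{L,s}\|_1^2-\eta\le g_{L'}(s)\le\|F_{L,s}\|_1+\eta .
\]
If $b=0$, then $|g_{L'}(s)-g_L(s)^2|\le\eta$.
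\end{proposition}

\begin{proof}
Number the equations within each label class, and take the maps (\ref{eq:exp}) for that class. For every $j$ and $d$, add equation $j$ to equation $\Gamma_d(j)$. The sum has label zero, so the first $b$ variables can be dropped.

Fix $s$ and write $F=F_{L,s}$. Let $\mu(v)$ be the fraction of equations with label $v$. The values $y(-1)^{w\cdot s}$ in this class have mean $F(v)/\mu(v)$. By (\ref{eq:exp}), their products over the chosen pairs have mean within $\eta$ of $(F(v)/\mu(v))^2$. Hence
\[
\Big|g_{L'}(s)-\sum_{v:\mu(v)>0}F(v)^2/\mu(v)\Big|\le\eta .
\]
The sum is at least $\|F\|_1^2$ by Cauchy--Schwarz, and at most $\|F\|_1$ since $|F(v)|\le\mu(v)$. For $b=0$ it equals $g_L(s)^2$.
\end{proof}

\subsection{Squaring a Profile}

The next result is the key step. The number of labels sets a minimum length for the system, but does not enter the factor by which the length grows.

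\begin{proposition}\label{prop:square}
Given $L$ and $b\ge1$, one can construct a system $L'$ in the same variables, with $|L'|\le\eta^{-O(1)}\max\{|L|,4^b\}$, such that for every $s$,
\[
\|F_{L',s}-F_{L,s}*F_{L,s}\|_1\le4\eta .
\]
\end{proposition}

\begin{proof}
Put $M_0=(2^{b+2}/\eta)^2$. By repeating all equations equally often, we may assume that the length $M$ satisfies $M_0\le M\le\max\{|L|,2M_0\}$. This leaves the profiles unchanged.

Let $R=\lceil\sqrt M\rceil$. Cut each label class into rows of $R$ equations, discarding fewer than $R$ equations from each class. This gives at most $R$ rows. Add rows filled with the equation $(0,+1)$ to obtain an $R\times R$ array $A$. All equations in row $i$ have the same label $v_i$.

The number of retained equations is at least $M-2^bR\ge R^2-(2^b+2)R$. Each has weight at least $R^{-2}$ under the uniform distributions on both $L$ and $A$. These distributions therefore differ by at most $2(2^b+2)/R\le\eta$ in $\ell_1$. It follows that
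\begin{equation}\label{eq:array}
\|F_{A,s}-F_{L,s}\|_1\le\eta\qquad\text{for every }s.
\end{equation}

Take the maps (\ref{eq:exp}) on $[R]$. Let $L'$ consist of the $R^2D^2$ sums
\[
A\big(i,\Gamma_d(j)\big)+A\big(j,\Gamma_{d'}(i)\big),\qquad i,j\in[R],\quad d,d'\in[D].
\]
This gives the stated length. The displayed sum has label $v_i+v_j$, whatever $d$ and $d'$ are.

Fix $s$, and let $z(i,j)$ be the value $y(-1)^{w\cdot s}$ of the equation $A(i,j)$. Put $\bar z_i=\E_jz(i,j)$ and $Z(i,j)=\E_dz(i,\Gamma_d(j))$. Since $d$ and $d'$ vary independently,
\begin{align*}
F_{L',s}(v)&=\E_{i,j}\,\mathbf{1}\{v_i+v_j=v\}\,Z(i,j)Z(j,i),\\
(F_{A,s}*F_{A,s})(v)&=\E_{i,j}\,\mathbf{1}\{v_i+v_j=v\}\,\bar z_i\bar z_j .
\end{align*}
Each pair $(i,j)$ contributes to just one $v$, and all factors lie in $[-1,1]$. Therefore
\[
\|F_{L',s}-F_{A,s}*F_{A,s}\|_1\le\E_{i,j}|Z(i,j)Z(j,i)-\bar z_i\bar z_j|\le2\,\E_{i,j}|Z(i,j)-\bar z_i|\le2\eta,
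\]
where the last step applies (\ref{eq:exp}) to each row. By (\ref{eq:lip}) and (\ref{eq:array}), replacing $A$ by $L$ costs a further $2\eta$.
\end{proof}

\subsection{Relation between Elimination and Maximization}

Combining the two constructions gives a smaller problem whose objective tracks the maximum over the eliminated variables.

\begin{proposition}\label{prop:elim}
Let $b\ge1$, and let $q\ge2$ be a power of two. Given $L$, one can construct a system $L'$ in the last $N-b$ variables, with $|L'|\le\eta^{-O(\log q)}\max\{|L|,4^b\}$, such that for every $s$,
\begin{equation}\label{eq:sandwich}
\max_u|g_L(u,s)|^{2q}-9q\eta\;\le\; g_{L'}(s)\;\le\;2^{b/2}\max_u|g_L(u,s)|^{q}+9q\eta .
\end{equation}
\end{proposition}

\begin{proof}
Apply Proposition \ref{prop:square} $\log_2q$ times, and then Proposition \ref{prop:pair}. The bound on the length follows.

Fix $s$. Let $F$ be the profile after the squarings, and let $G$ be the $q$-fold convolution of $F_{L,s}$. By (\ref{eq:lip}), each squaring at most doubles the existing error and then adds $4\eta$. Hence $\|F-G\|_1\le4q\eta$. By (\ref{eq:profile}) we have $\widehat G(u)=g_L(u,s)^q$, so Cauchy--Schwarz and Parseval's identity give
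\[
\max_u|g_L(u,s)|^q\le\|G\|_1\le\Big(\sum_u\widehat G(u)^2\Big)^{1/2}\le2^{b/2}\max_u|g_L(u,s)|^q .
\]
Both $\|F\|_1$ and $\|G\|_1$ are at most one. Thus $\|F\|_1^2\ge\|G\|_1^2-8q\eta$ and $\|F\|_1\le\|G\|_1+4q\eta$. Proposition \ref{prop:pair} now gives (\ref{eq:sandwich}).
\end{proof}

\section{Complexity Analysis of Separation}\label{sec:sep}

\subsection{The Separation Oracle}

Fix an integer $a\ge2$ and $0<\epsilon\le1/2$. Put $b=\lceil N/a\rceil$, and add unused variables so that there are $a$ blocks of $b$ variables. Let $q$ be the power of two with $a^2\le q<2a^2$, and define
\[
Q=(2q)^a,\qquad \gamma_i=\tfrac12(\epsilon/2)^{Q2^i}\quad(i\ge0).
\]
Note that $Q=a^{O(a)}$ and $\gamma_{i+1}=2\gamma_i^2$. Let $I\ge0$ be least with $\gamma_I\le2^{-b/q-1}$, and set $\zeta=\gamma_I$. Either $I=0$ or $\zeta=2\gamma_{I-1}^2>2^{-2b/q-1}$. In both cases,
\begin{equation}\label{eq:zeta}
\zeta^{q-1}\le2^{-b/2-1},\qquad 1/\zeta\le2^{2b/q}/\gamma_0 .
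\end{equation}
Algorithm \ref{alg:sep} first raises the objective to a power, as in \cite{lyu}, and then eliminates the blocks.

\begin{algorithm}[ht]
\caption{Deterministic Elimination}\label{alg:sep}
\begin{algorithmic}[1]
\STATE \textbf{Input:} system $L$, number of blocks $a$, threshold $\epsilon$
\STATE $P_0\gets L$
\STATE For $i=0,\ldots,I-1$, obtain $P_{i+1}$ from $P_i$ by Proposition \ref{prop:pair}, with no label and error $\gamma_i^2$
\STATE $L_0\gets P_I$
\STATE For $h=1,\ldots,a$, obtain $L_h$ from $L_{h-1}$ by Proposition \ref{prop:elim}, with $\eta=\zeta/(18q)$
\STATE If the number $g_{L_a}$ is less than $\zeta$, return \textbf{false}
\STATE For $h=a,\ldots,1$, choose $s_h\in\F_2^b$ to maximize $|g_{L_{h-1}}(s_h,s_{h+1},\ldots,s_a)|$
\STATE Return $s=(s_1,\ldots,s_a)$
\end{algorithmic}
\end{algorithm}

\begin{proposition}\label{prop:alg}
Algorithm \ref{alg:sep} has the following properties.
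\begin{enumerate}
\item[(i)] If $\val(L)\ge\epsilon$, then $g_{L_a}\ge4\zeta$.
\item[(ii)] If $g_{L_a}\ge\zeta$, then the output satisfies $|g_L(s)|\ge\gamma_0$.
\item[(iii)] The running time is $2^{O(N/a)}\epsilon^{-a^{O(a)}}\poly(|L|,N)$.
\end{enumerate}
\end{proposition}

\begin{proof}
(i) We claim that $\val(P_i)\ge2(\epsilon/2)^{2^i}$. This holds for $i=0$. If it holds for $i$, then Proposition \ref{prop:pair} gives
\[
\val(P_{i+1})\ge4(\epsilon/2)^{2^{i+1}}-\gamma_i^2\ge2(\epsilon/2)^{2^{i+1}}.
\]
Put $\beta_h=(\epsilon/2)^{2^I(2q)^h}$. Then $\val(L_0)\ge2\beta_0$, and $\beta_h\ge\beta_a=2\zeta$ for $h\le a$. If $\val(L_{h-1})\ge2\beta_{h-1}$, the left side of (\ref{eq:sandwich}) gives
\[
\max_sg_{L_h}(s)\ge2^{2q}\beta_h-\zeta/2\ge2\beta_h .
\]
The system $L_a$ has no variables, so $g_{L_a}\ge2\beta_a=4\zeta$.

(ii) We show by downward induction that $|g_{L_h}(s_{h+1},\ldots,s_a)|\ge\zeta$. The case $h=a$ is the hypothesis. Suppose it holds for some $h\ge1$. The left side of (\ref{eq:sandwich}) shows that $g_{L_h}\ge-\zeta/2$ everywhere, so this value is positive. The right side of (\ref{eq:sandwich}), the choice of $s_h$, and (\ref{eq:zeta}) then give
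\[
|g_{L_{h-1}}(s_h,\ldots,s_a)|^q\ge2^{-b/2-1}\zeta\ge\zeta^q .
\]
This completes the induction, and so $|g_{P_I}(s)|\ge\gamma_I$. Finally, $|g_{P_{i+1}}(s)|\ge\gamma_{i+1}$ implies $g_{P_i}(s)^2\ge\gamma_{i+1}-\gamma_i^2=\gamma_i^2$. Hence $|g_L(s)|\ge\gamma_0$.

(iii) Since $\gamma_i\ge(2\gamma_i)^2$, we have $\prod_{i<I}\gamma_i\ge(\epsilon/2)^{2Q2^I}\ge\zeta^2$. Thus $|L_0|\le\zeta^{-O(1)}|L|$. Also $18q\le2^Q\le1/\zeta$, so $\eta\ge\zeta^2$. By Proposition \ref{prop:elim}, every system constructed has length at most
\[
4^b\,\zeta^{-O(a\log q)}\,|L| .
\]
We have $a\log q=O(q)$ because $a\le\sqrt q$. By (\ref{eq:zeta}), the length is therefore at most $2^{O(b)}\gamma_0^{-O(q)}|L|$. Moreover, $\gamma_0^{-O(q)}\le\epsilon^{-a^{O(a)}}$. Choosing the blocks $s_h$ takes only $a2^b$ evaluations of these systems.
\end{proof}

We can now prove the main result. The algorithm takes $\delta$ as an input, and all implied constants are absolute.

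\begin{theorem}[Approximate Separation]\label{thm:main}
For every $0<\delta\le1/2$ there is $B=B(\delta)\le(1/\delta)^{O(1/\delta)}$ with the following property. Let $c$ be a tensor of any order with $m$ nonzero entries and $\|c\|_1=\sum_x|c_x|\le1$, and let $0<\epsilon\le1/2$. A deterministic algorithm running in time $2^{\delta\rho}\poly(m,\rho)$ returns either
\begin{enumerate}
\item[(1)] a vertex $\varphi\in\mathcal{S}_1$ with $\langle c,\varphi\rangle\ge\epsilon^B$, or
\item[(2)] \textbf{false}, in which case $\|c\|_\circ<\epsilon$.
\end{enumerate}
\end{theorem}

\begin{proof}
Take $N=\rho$ and $a=\lceil C/\delta\rceil$, where $C$ is large enough that the first factor in Proposition \ref{prop:alg}(iii) is $O(2^{\delta\rho})$. We use Algorithm \ref{alg:sep} with threshold $\epsilon/2$, so that $\gamma_0=\frac12(\epsilon/4)^Q$.

Let $W=\lceil2(m+1)/\gamma_0\rceil$. For each nonzero $c_x$, put $2\lfloor W|c_x|\rfloor$ copies of $(e(x),\operatorname{sign}c_x)$ into $L$. Extend $L$ to length $2W$ with equally many copies of $(0,+1)$ and $(0,-1)$. For every $s$,
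\[
|g_L(s)-\langle c,\varphi^s\rangle|\le m/W\le\gamma_0/2\le\epsilon/2 .
\]
If the algorithm returns \textbf{false}, then $\val(L)<\epsilon/2$, and so $\|c\|_\circ<\epsilon$. Otherwise one of $\pm\varphi^s$ has value at least $\gamma_0/2$. Choose an integer $B_0=a^{O(a)}$ so that $\gamma_0/2\ge\epsilon^{B_0}$ and the running time is at most $2^{\delta\rho}\epsilon^{-B_0}\poly(m,\rho)$. Put $B=B_0+1$. This proves the theorem when $\epsilon^{-B_0}\le\sqrt m$.

When $\epsilon^{-B_0}>\sqrt m$, we use a simpler method. If $\|c\|_1<\epsilon$, return \textbf{false}. Otherwise, since the vectors $e(x)$ are distinct, a uniform $s$ satisfies
\[
\E_s\langle c,\varphi^s\rangle^2=\sum_xc_x^2\ge\epsilon^2/m\ge\epsilon^{2B}.
\]
The square is a sum of $m^2$ characters, so its conditional expectations can be computed in polynomial time. Fix the bits of $s$ one at a time without decreasing the expectation, and return the better of $\pm\varphi^s$.
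\end{proof}

\begin{remark}
The algorithm certifies $\|c\|_\circ<\epsilon$ for \emph{every} input with $\|c\|_\circ<\epsilon^B$. For example, $M\ge N^{1+\kappa}$ equations with arbitrary left sides and random signs have value $O(N^{-\kappa/2})$ with high probability, by Hoeffding's inequality. For fixed $\epsilon$ and $\kappa$ we can then afford $B=\Theta(\log N)$. This gives a deterministic refutation in time $2^{O(N\log\log\log N/\log\log N)}\poly(M)$. The exponent exceeds that of the randomized algorithm in \cite{klm} by a factor $O(\log\log\log N)$.
\end{remark}

Obliviousness also lets us construct right-hand sides that no assignment fits. This is the remote point problem of \cite{apy}, whose only difficulty is to avoid randomness.

\begin{corollary}\label{cor:remote}
For $0<\delta\le1/2$ there is $B'\le(1/\delta)^{O(1/\delta)}$ with the following property. Given $0<\epsilon\le1/2$ and a binary linear code of dimension $N\ge1$ and length $M\ge N\epsilon^{-B'}$, one can find a word at distance more than $(1-\epsilon)M/2$ from the code in deterministic time $2^{\delta N}\poly(M)$.
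\end{corollary}

\begin{proof}
Use the $M$ coordinates of the code as left sides, and treat the signs $y\in\{\pm1\}^M$ as unknowns. Take $a=\lceil C/\delta\rceil$ as before. Choose $B'$ so that $\epsilon^{-B'}$ exceeds both $\gamma_0^{-4}$ and the middle factor in Proposition \ref{prop:alg}(iii).

By obliviousness, $g_{L_a}$ is an average $G(y)$ of monomials in $y$, which we can list in the stated time. For uniform $y$, Proposition \ref{prop:alg}(ii) and Hoeffding's inequality give
\[
\E G(y)\le\zeta+\Pr\{\val(L)\ge\gamma_0\}\le\zeta+2^{N+1}e^{-\gamma_0^2M/2}\le2\zeta .
\]
The last step uses $M\ge N\gamma_0^{-4}$ and $1/\zeta\le2^N/\gamma_0$. Conditional expectations find $y$ with $G(y)\le2\zeta$. By Proposition \ref{prop:alg}(i), this system has value less than $\epsilon$, which is the required distance bound.
\end{proof}

\begin{remark}
For fixed $\epsilon$, the running time can be made polynomial in $M$ whenever $N=O(\log M\log\log M/\log\log\log M)$. Enumerating the code is polynomial only for $N=O(\log M)$.
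\end{remark}

\subsection{The Cost of a Fixed Exponent}

We next show that any fixed exponent already captures exact decoding. The \emph{exact decoding problem} is to decide, given $M$ linear equations over $\F_2$ and an integer $T$, whether some assignment violates at most $T$ of them.

As in \cite{bhirw}, we check multiplications with algebraic geometry codes. We need the following standard fact. For every $\xi>0$ there is a finite field $\mathbb{K}$ of characteristic two such that, for each $n_0$, one can construct in polynomial time linear codes $U,U'\subseteq\mathbb{K}^{n_1}$, with $n_0\le n_1=O_\xi(n_0)$, for which:
\begin{enumerate}
\item[(a)] the projection of $U$ to the first $n_0$ coordinates is onto;
\item[(b)] the coordinatewise product of two words of $U$ lies in $U'$;
\item[(c)] a nonzero word of $U'$ has at most $\xi n_1$ zeros.
\end{enumerate}
Indeed, the Garcia--Stichtenoth tower \cite{gs} has curves of genus $g\le n_1/(\sqrt{|\mathbb{K}|}-1)$ with $n_1$ rational points besides a distinguished one, where $n_1$ ranges over a geometric progression. Take $|\mathbb{K}|$ and $n_1/n_0$ large in terms of $\xi$. Let $U$ and $U'$ be the evaluations of the functions whose only pole is at the distinguished point, with order at most $n_0+2g$ and $2(n_0+2g)$ respectively. Generator matrices are computed in \cite{shum}.

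To make the gap exceed every power, we add a test for Hamming weight one. The indicator of weight one is the familiar tensor for which best rank-2 approximation is ill-posed \cite{dsl}. The proof uses the fact that it has very accurate approximations of small gauge norm.

\begin{theorem}[Converse]\label{thm:converse}
For every $B\ge1$ there are $0<\epsilon\le1/2$, a constant $K$, and a deterministic polynomial-time reduction with the following property. An exact decoding instance with $M$ equations is mapped to a tensor $c$ with $\|c\|_1\le1$, at most $KM$ nonzero entries, and $\rho\le KM$. If the answer is yes, then $\|c\|_\circ\ge\epsilon$. If it is no, then $\|c\|_\circ<\epsilon^B$.

Consequently, if one exponent $B$ served for every $\delta$ in Theorem \ref{thm:main}, exact decoding would take time $O(2^{\delta M})$ for every $\delta>0$.
\end{theorem}

\begin{proof}
Choose an integer $d$ with $2^{2-d}<(4d)^{-B}$, and put $\epsilon=1/(4d)$ and $\xi=2^{-d}$.

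Bernstein's inequality gives $|P'(0)|\le2d\max_{|z|\le1/2}|P(z)|$ for real polynomials of degree at most $d$, where $z$ is real. By finite-dimensional duality, there is a finitely supported signed measure $\nu$ on $[-1/2,1/2]$, of total variation at most one, with $\int P\,d\nu=P'(0)/(2d)$ for all such $P$. Its moments $\omega(j)=\int z^j\,d\nu$ satisfy
\begin{equation}\label{eq:omega}
\omega(1)=1/(2d),\qquad|\omega(j)|\le2^{-d}\quad\text{for all }j\ne1 .
\end{equation}
For a binary vector $\tau$ of any length, with Hamming weight $|\tau|$,
\[
z^{|\tau|}=\prod_l\Big(\frac{1+z}2+\frac{1-z}2(-1)^{\tau_l}\Big).
\]
Hence the Fourier coefficients of $\tau\mapsto\omega(|\tau|)$ have $\ell_1$-norm at most one.

By Gaussian elimination, we may assume that the decoding instance has at most $M$ unknowns. The indicators of its violated equations are affine functions of the unknowns. A circuit with $O(M)$ gates counts them and compares the count with $T$. The instance is thus equivalent to a collection of affine equations and $n_0=O(M)$ product equations $\alpha_i\alpha'_i=\alpha''_i$, in $O(M)$ binary unknowns.

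Keep the affine equations, and replace the product equations as follows. Introduce words $f,f'\in U$ and $f''\in U'$ with $(f_i,f'_i,f''_i)=(\alpha_i,\alpha'_i,\alpha''_i)$ for $i\le n_0$. For every $i\le n_1$, introduce a table $\tau_i:\mathbb{K}^2\to\F_2$ and require
\[
\sum_{(t,t')\in\mathbb{K}^2}\tau_i(t,t')\,(t,t',tt')=(f_i,f'_i,f''_i).
\]
All constraints are now affine over $\F_2$, in $O(M)$ bits. If they are inconsistent, the answer is no, and we output $c=0$. Otherwise, consider on their solution space the function
\[
G=\frac1{n_1}\sum_{i=1}^{n_1}\omega(|\tau_i|).
\]

If the answer is yes, (a) and (b) let us take $f''=ff'$, with $\tau_i$ the indicator of $(f_i,f'_i)$. Then $G=1/(2d)$. If the answer is no, every solution violates a product equation, so $ff'-f''$ is a nonzero word of $U'$. A table of weight one forces a zero of this word. By (c) and (\ref{eq:omega}), we then have $|G|\le2^{1-d}$ everywhere.

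Parametrize the solution space affinely by $\F_2^p$, with $1\le p=O(M)$. Let $c$ be the $2\times\cdots\times2$ tensor of Fourier coefficients of $G$. It has $O(M)$ nonzero entries, $\|c\|_1\le1$, $\rho=2p$, and $\|c\|_\circ=\max|G|$. The choice of $d$ gives both bounds, with room to round $c$ toward zero to rational entries with total error $2^{-d}$.
\end{proof}

\section{Algorithm for Tensor Completion}\label{sec:tc}

We observe pairs $(x\langle i\rangle,y\langle i\rangle)$ for $i\in[n]$, scaled so that $|y\langle i\rangle|\le1$. Write $\langle\cdot,\cdot\rangle_n$ and $\|\cdot\|_n$ for the inner product and norm obtained by averaging over these observations.

\subsection{Certified Least Squares}

As in \cite{bcg,chen}, we place the oracle inside a conditional gradient method. To compensate for its weaker guarantee, the iterates move in a larger ball.

\begin{proposition}\label{prop:ls}
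Let $\lambda\ge1$ and $0<\epsilon,\delta\le1/2$, and put $\Lambda=(4\lambda/\epsilon)^{B(\delta)}$. For any observations with $|y\langle i\rangle|\le1$, a deterministic algorithm running in time $2^{\delta\rho}\poly(n,\rho,\Lambda)$ finds $f\in\mathcal{C}_\Lambda$ with
\[
\|y-f\|_n^2\le\min_{\psi\in\mathcal{C}_\lambda}\|y-\psi\|_n^2+\epsilon .
\]
\end{proposition}

\begin{proof}
Start with $f=0$, and write $z=y-f$ for the residual. The loss will only decrease, so $\|z\|_n\le1$ throughout. Let $c_x$ be $1/n$ times the sum of the residuals observed at $x$. Then $\|c\|_1\le1$ and $\langle c,\varphi\rangle=\langle z,\varphi\rangle_n$.

If $\langle z,f\rangle_n\le-\epsilon/4$, set $v=0$. Otherwise, call Theorem \ref{thm:main} with threshold $\epsilon/(4\lambda)$. Stop if it returns \textbf{false}, and set $v=\Lambda\varphi$ if it returns $\varphi$. In the last case $\langle z,v\rangle_n\ge1$, while $\langle z,f\rangle_n\le\|f\|_n-\|f\|_n^2\le1/4$.

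Thus $\langle z,v-f\rangle_n\ge\epsilon/4$ whenever we continue. Replace $f$ by $f+\sigma(v-f)$, where $\sigma=\epsilon/(16\Lambda^2)$. This stays in $\mathcal{C}_\Lambda$ and lowers the loss by at least
\[
\sigma\epsilon/2-4\sigma^2\Lambda^2=\epsilon^2/(64\Lambda^2).
\]
There are therefore at most $64\Lambda^2/\epsilon^2$ updates. At termination, every $\psi\in\mathcal{C}_\lambda$ satisfies
\[
\|y-\psi\|_n^2\ge\|z\|_n^2-2\langle z,\psi\rangle_n+2\langle z,f\rangle_n\ge\|z\|_n^2-\epsilon .\qedhere
\]
\end{proof}

\subsection{Attaining the Information-Theoretic Rate}

Since $\Lambda$ grows as $\epsilon$ decreases, letting $\epsilon$ tend to zero in Proposition \ref{prop:ls} gives a poor rate. We instead use it once, at constant accuracy, on $O(\rho)$ selected observations. The remaining errors are few enough to enumerate, as in information set decoding \cite{prange}. This requires that the value of an entry determine the signs of its terms.

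\begin{assumption}[Separated Weights]\label{as:sep}
The tensor is $\psi=\sum_{j=1}^kw_j\varphi^{s_j}$ with $\sum_j|w_j|\le1$. The $2^k$ numbers $\sum_j\sigma_jw_j$, for $\sigma\in\{\pm1\}^k$, are at pairwise distance at least $\Delta>0$.
\end{assumption}

\begin{remark}
The sign tensors are arbitrary. The experiments in \cite{chen} use random convex combinations of ten of them. Almost every choice of weights satisfies Assumption \ref{as:sep} for some $\Delta>0$.
\end{remark}

\begin{theorem}[Completion]\label{thm:rate}
Fix $k$, $\Delta$, and $0<\delta\le1/2$. Let $\psi$ satisfy Assumption \ref{as:sep}. Suppose the $n\le2^\rho$ observations are independent copies of $(x,y)$, where $x$ has any distribution on $\mathcal{R}$, $|y|\le1$, and $\E(y\mid x)=\psi_x$. A deterministic algorithm running in time $2^{\delta\rho}n^{O(k)}$ returns $\widehat\psi\in\mathcal{C}_1$, of rank at most $k$, with
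\[
\E(\widehat\psi_x-\psi_x)^2\le C\rho/n .
\]
The expectation is over the observations and an independent $x$. The constant $C$ depends only on $k$, $\Delta$, and $\delta$.
\end{theorem}

\begin{proof}
Choose $0<\kappa\le1/2$ with $h_2(\kappa)+k\kappa\le\delta$, where $h_2$ is the binary entropy function. Put
\[
\epsilon=\kappa\Delta^2/32,\qquad\Lambda=(4/\epsilon)^{B(\delta)},\qquad t=\epsilon/(4\Lambda),\qquad H=\lceil4/t^2\rceil .
\]
Let $n'=\lfloor n/2\rfloor$. If $n'<H\rho$, the zero tensor meets the bound. So assume $n'\ge H\rho$, which also gives $n^{-1/2}\le\Delta/4$.

\emph{Selecting observations.} Start with empty sets $J_1,\ldots,J_H$. Let $V_h$ denote the span of the vectors $e(x\langle i\rangle)$ with $i\in J_h$. For $i=1,\ldots,n'$, put $i$ in the first set $J_h$ for which $e(x\langle i\rangle)\notin V_h$, if there is one. The vectors of each $J_h$ are independent, so $|J_h|\le\rho$. Also $V_1\supseteq\cdots\supseteq V_H$ at all times.

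An index is therefore selected exactly when its vector lies outside the current $V_H$. Since $V_H$ only grows, this is at least as likely as a fresh vector lying outside the final $V_H$. At most $H\rho$ indices are selected, so the final space satisfies
\begin{equation}\label{eq:span}
\Pr\{e(x)\notin V_H\}\le H\rho/n' .
\end{equation}

\emph{Removing most of the noise.} Extend $\bigcup_hJ_h$ to a set $J\subseteq[n']$ of size $H\rho$, using the smallest unused indices. Apply Proposition \ref{prop:ls} to these observations, with $\lambda=1$, to get $f$.

The set $J$ depends only on the positions $x\langle i\rangle$. Given the positions, the errors $\xi_i=y\langle i\rangle-\psi_{x\langle i\rangle}$ are independent and centered, and each lies in an interval of length two. By Hoeffding's inequality, $\max_{\varphi\in\mathcal{S}_1}\langle\xi,\varphi\rangle_J\le t$ except with probability
\[
2^\rho e^{-H\rho t^2/2}\le e^{-\rho}\le1/n .
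\]
Outside this event, since $\psi\in\mathcal{C}_1$,
\[
\|f-\psi\|_J^2\le\epsilon+2\langle\xi,f-\psi\rangle_J\le\epsilon+2(\Lambda+1)t\le2\epsilon .
\]
Call $i\in J$ \emph{bad} if $|f_{x\langle i\rangle}-\psi_{x\langle i\rangle}|\ge\Delta/4$. There are at most $32\epsilon H\rho/\Delta^2=\kappa H\rho$ bad indices. Hence some $J_h$ contains at most $\kappa\rho$ of them.

\emph{Listing candidates.} Consider every $h\in[H]$ and every weight vector $w'$ with $\|w'\|_1\le1$ on the grid of mesh $1/(k\lceil\sqrt n\rceil)$. Assign to each $i\in J_h$ a pattern $\sigma\in\{\pm1\}^k$ for which $\sum_j\sigma_jw'_j$ is nearest to $f_{x\langle i\rangle}$. Then change at most $\kappa\rho$ of these patterns, in every possible way. There are at most $2^{(h_2(\kappa)+k\kappa)\rho}\le2^{\delta\rho}$ ways.

For each outcome, solve for vectors $s'_1,\ldots,s'_k$ whose sign tensors have the prescribed patterns on $J_h$. This is possible because the vectors of $J_h$ are independent. Add $\sum_jw'_j\varphi^{s'_j}$ to a list $\mathcal{F}$. We have $|\mathcal{F}|\le2^{\delta\rho}n^{O(k)}$.

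Rounding $w$ toward zero gives a grid point with $\|w'-w\|_1\le n^{-1/2}\le\Delta/4$. With this $w'$, at an index that is not bad, the value of the true pattern is at distance less than $\Delta/2$ from $f_{x\langle i\rangle}$. Every other pattern is at distance more than $\Delta/2$. So, for the set $J_h$ found above, one outcome has all patterns correct. By linearity, its sign tensors agree with the true ones whenever $e(x)\in V_h$, and in particular whenever $e(x)\in V_H$. That candidate has error at most $n^{-1/2}$ at those entries and at most two elsewhere. Including the exceptional event, (\ref{eq:span}) gives
\[
\E\min_{\psi'\in\mathcal{F}}\E_x(\psi'_x-\psi_x)^2\le1/n+4H\rho/n'+4/n .
\]

\emph{Choosing a candidate.} Let $\widehat\psi\in\mathcal{F}$ minimize the squared loss on the last $n-n'$ observations. For responses and candidates bounded by one, the standard bound for selection on an independent sample \cite[Theorem 7.1]{gkkw} is
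\[
\E(\widehat\psi_x-\psi_x)^2\le2\,\E\min_{\psi'\in\mathcal{F}}\E_x(\psi'_x-\psi_x)^2+O\Big(\frac{1+\log S}{n-n'}\Big),
\]
where $S$ is any fixed upper bound on $|\mathcal{F}|$. Since $n\le2^\rho$, we may take $\log S=O(k\rho)$. This proves the error bound. The running time follows from Proposition \ref{prop:ls} and the size of $\mathcal{F}$, as $\rho$, $H$, and $\Lambda$ are all at most $n$.
\end{proof}

\begin{remark}
The rate is optimal even for $k=1$ without noise. Let $n\ge\rho$. Put mass $1/n$ on each of the $\rho-p$ indices that differ from $(1,\ldots,1)$ in one place, and the remaining mass on $(1,\ldots,1)$. A uniform member of $\mathcal{S}_1$ has independent signs at these indices. Each of the former is unobserved with probability $(1-1/n)^n\ge1/4$. Every estimator thus has expected squared error at least $(\rho-p)/(4n)\ge\rho/(8n)$.
\end{remark}

\begin{remark}
Since $\pi\le2^\rho$, the theorem covers every sample size up to the number of entries. If all $r_i\le r$, then $2^{\delta\rho}\le\pi^{\delta r}$. So, for bounded side length and growing order, the running time is polynomial in $n$ times an arbitrarily small power of the number of entries.
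\end{remark}

\section{Conclusion}\label{sec:conc}

We have given a deterministic oracle for the gauge norm that separates value $\epsilon$ from value $\epsilon^{B(\delta)}$ in time $2^{\delta\rho}\poly(m,\rho)$, at every order. It yields the information-theoretic rate for sums of a fixed number of sign tensors with separated weights, under bounded unbiased noise and any sampling distribution. The constants are very large, and we make no claim about practical speed. Two questions remain. One is whether the optimal rate can be reached in this time when the weights may be arbitrarily small, which includes learning parity with vanishing bias from nearly the minimum number of samples. The other is the true growth of $B(\delta)$, which by Theorem \ref{thm:converse} is unbounded unless exact decoding is subexponential.

\begin{thebibliography}{99}

\bibitem{alon} Alon, N.: Explicit expanders of every degree and size. Combinatorica \textbf{41}, 447--463 (2021)

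\bibitem{apy} Alon, N., Panigrahy, R., Yekhanin, S.: Deterministic approximation algorithms for the nearest codeword problem. In: APPROX-RANDOM (2009)

\bibitem{bbtv} Bangachev, K., Bresler, G., Tiegel, S., Vaikuntanathan, V.: Near-optimal time-sparsity trade-offs for solving noisy linear equations. arXiv:2411.12512 (2024)

\bibitem{barak} Barak, B., Moitra, A.: Noisy tensor completion via the sum-of-squares hierarchy. In: COLT (2016)

\bibitem{bgglt} Bhattiprolu, V., Ghosh, M., Guruswami, V., Lee, E., Tulsiani, M.: Weak decoupling, polynomial folds, and approximate optimization over the sphere. In: FOCS (2017)

\bibitem{bhirw} Bitansky, N., Harsha, P., Ishai, Y., Rothblum, R.D., Wu, D.J.: Dot-product proofs and their applications. In: FOCS (2024)

\bibitem{bkw} Blum, A., Kalai, A., Wasserman, H.: Noise-tolerant learning, the parity problem, and the statistical query model. J. ACM \textbf{50}(4), 506--519 (2003)

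\bibitem{bcg} Braun, G., Pokutta, S., Tu, D., Wright, S.: Blended conditional gradients. In: ICML (2019)

\bibitem{bugg} Bugg, C., Chen, C., Aswani, A.: Nonnegative tensor completion via integer optimization. In: NeurIPS (2022)

\bibitem{chen} Chen, X., Kudva, S., Dai, Y., Aswani, A., Chen, C.: Tensor completion via integer optimization. arXiv:2402.05141 (2024)

\bibitem{fgkp} Feldman, V., Gopalan, P., Khot, S., Ponnuswami, A.K.: On agnostic learning of parities, monomials, and halfspaces. SIAM J. Comput. \textbf{39}(2), 606--645 (2009)

\bibitem{gs} Garcia, A., Stichtenoth, H.: On the asymptotic behaviour of some towers of function fields over finite fields. J. Number Theory \textbf{61}(2), 248--273 (1996)

\bibitem{gpy} Ghadermarzy, N., Plan, Y., Y{\i}lmaz, \"O.: Near-optimal sample complexity for convex tensor completion. arXiv:1711.04965 (2017)

\bibitem{gkm} Guruswami, V., Kothari, P.K., Manohar, P.: Algorithms and certificates for Boolean CSP refutation: smoothed is no harder than random. In: STOC (2022)

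\bibitem{gkkw} Gy\"orfi, L., Kohler, M., Krzy\.zak, A., Walk, H.: A Distribution-Free Theory of Nonparametric Regression. Springer (2002)

\bibitem{hv} H{\aa}stad, J., Venkatesh, S.: On the advantage over a random assignment. Random Structures \& Algorithms \textbf{25}(2), 117--149 (2004)

\bibitem{kmv} Kalai, A.T., Mansour, Y., Verbin, E.: On agnostic boosting and parity learning. In: STOC (2008)

\bibitem{kn} Khot, S., Naor, A.: Linear equations modulo 2 and the $L_1$ diameter of convex bodies. SIAM J. Comput. \textbf{38}(4), 1448--1463 (2008)

\bibitem{ks} Kopparty, S., Saraf, S.: Local list-decoding and testing of random linear codes from high-error. ECCC TR09-115 (2009)

\bibitem{klm} Kothari, P.K., Lin, A.D., Manohar, P.: Strongly refuting semirandom linear systems in subexponential time. arXiv:2609.30052 (2026)

\bibitem{lyu} Lyubashevsky, V.: The parity problem in the presence of noise, decoding random linear codes, and the subset sum problem. In: APPROX-RANDOM (2005)

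\bibitem{prange} Prange, E.: The use of information sets in decoding cyclic codes. IRE Trans. Inf. Theory \textbf{8}(5), 5--9 (1962)

\bibitem{rr} Raz, R., Reingold, O.: On recycling the randomness of states in space bounded computation. In: STOC (1999)

\bibitem{rv} Rozenman, E., Vadhan, S.: Derandomized squaring of graphs. In: APPROX-RANDOM (2005)

\bibitem{shum} Shum, K.W., Aleshnikov, I., Kumar, P.V., Stichtenoth, H., Deolalikar, V.: A low-complexity algorithm for the construction of algebraic-geometric codes better than the Gilbert--Varshamov bound. IEEE Trans. Inf. Theory \textbf{47}(6), 2225--2241 (2001)

\bibitem{dsl} de Silva, V., Lim, L.H.: Tensor rank and the ill-posedness of the best low-rank approximation problem. SIAM J. Matrix Anal. Appl. \textbf{30}(3), 1084--1127 (2008)

\end{thebibliography}

\end{document}
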